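# A short existence proof for the linear discrete Coulomb friction problem via a sign argument

Claude

*Autonomous unpublished manuscript*

**Key words** contact mechanics, Coulomb friction, second-order cone complementarity, Brouwer's theorem

**MSC (2020)** 70F40, 74M10, 90C33

This paper gives a short proof of the existence theorem of Acary, Cadoux, Lemaréchal and Malick for one time-step of a finite-dimensional system with Coulomb friction and a symmetric positive definite mass matrix. Both conclusions of that theorem are obtained: the friction problem has a solution, and the associated optimization mapping has a fixed point. The proof applies Brouwer's theorem to an explicit mapping and then compares the signs of coordinates. It treats frictional and frictionless contacts together. It needs only the weaker assumption of Klarbring and Pang, that no admissible self-equilibrated impulse does negative work on the prescribed velocities.

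## 1 Introduction, motivations

A time-stepping simulation of bodies in frictional contact must find, at each step, velocities and impulses that obey both the linearized dynamics and Coulomb's law. This *incremental problem* need not have a solution. Acary, Cadoux, Lemaréchal and Malick [ACLM11] wrote it as a parametric convex program coupled with a fixed-point equation $F(s)=s$, a formulation that remains in use [SFAP26, BGP+26]. Their main result, Theorem 4.6, states that under a kinematic assumption $F$ has a fixed point which yields a solution. Our purpose is to prove this theorem with as few tools as possible.

**Earlier existence proofs.** Existence was obtained for plane elastic problems in [Has83], and for polyhedral friction cones through linear complementarity, see for instance [ST96]. For the circular cone with possibly redundant contacts, two lines of work are closest to ours.

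The first is that of [ACLM11], which applies Brouwer's theorem to $F$ itself. As $F$ is defined by minimization, this requires a study of the feasible set, the optimal value and the minimizer as functions of the parameter. The impulses must then be recovered as Lagrange multipliers, under a constraint qualification. Cadoux and Malick [CM10] relaxed the assumption, but the fixed point obtained there need not yield a solution.

The second is due to Klarbring and Pang [KP98]; see also [PS99] and [FP03, Chap. 2]. It goes through quasi-variational inequalities, works under a weaker assumption, and allows a semidefinite matrix. Thus we do not claim a new existence criterion. Our contribution is the proof.

**Origin of the ingredients.** We write the contact law with the projection formula of Alart and Curnier [AC91]. Formulations of this kind are studied in [Ala93, LR08] and surveyed in [ABH18]. Retracting a mapping onto a large ball is the usual proof of Schaefer's theorem [Sch55]. The unbounded sequences it produces are known in complementarity theory as exceptional families [IBK97]. Normalizing such a sequence and testing against its limit is classical for copositive linear complementarity problems [CPS92, § 3.8], and the approach of Pang and his coauthors to friction also rests on this idea. Our account of that approach and of [CM10] relies on [ACLM11] and on recollection, not on a line-by-line comparison.

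**Contributions and outline.** The simplification comes from two observations.

1. The Alart–Curnier mapping multiplies each coordinate by a number in $[0,1]$. Apart from its continuity and its range, nothing else about friction is needed to find a fixed point.
2. If the impulses are found first, a fixed point of $F$ follows from one inequality. Neither the continuity of $F$ nor a multiplier theorem is needed.

Section 2 states the problem, § 3 turns it into an explicit equation, and § 4 proves the theorem. Section 5 compares the proof with earlier ones and adapts it to semidefinite matrices. The only non-elementary result we use is Brouwer's theorem: *a continuous mapping from a closed Euclidean ball into itself has a fixed point.*

## 2 The discrete-time friction problem

### 2.1 Notation, incremental problem

There are $m$ degrees of freedom and $n$ contacts in $\mathbb R^d$. Contact $i$ has a unit normal $e^i$ and a friction coefficient $\mu^i\in[0,\infty[$. At this contact, a vector $x\in\mathbb R^d$ has the components $x_N:=x^\top e^i$ and $x_T:=x-x_Ne^i$. The friction cone and its dual are

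$$K^i:=\{x:\ x_N\ge0,\ \|x_T\|\le\mu^ix_N\},\qquad (K^i)^*=\{y:\ \mu^i\|y_T\|\le y_N\}.$$

Here $S^*:=\{y: x^\top y\ge 0\text{ for all }x\in S\}$. We set $L:=K^1\times\dots\times K^n$, a closed convex cone whose dual $L^*$ is the product of the $(K^i)^*$.

Let $I:=\{i:\mu^i>0\}$. For $s\in\mathbb R^I$, define $Es\in\mathbb R^{nd}$ by $(Es)^i:=\mu^is^ie^i$ if $i\in I$, and $(Es)^i:=0$ otherwise.

The data are $H\in\mathbb R^{nd\times m}$, $w\in\mathbb R^{nd}$, $f\in\mathbb R^m$ and $M\in\mathbb R^{m\times m}$. Except in § 5.3, *$M$ is symmetric positive definite*. The generalized velocity $v$, the relative velocities $u$ and the impulses $r$ satisfy

$$Mv+f=H^\top r,\qquad u=Hv+w. \tag{2.1}$$

They also satisfy Coulomb's law, which in the form of De Saxcé and Feng [DSF98] reads

$$(K^i)^*\ni u^i+\mu^i\|u^i_T\|e^i\ \perp\ r^i\in K^i,\qquad i=1,\dots,n. \tag{2.2}$$

With $s^i:=\|u_T^i\|$ and $\tilde u:=u+Es$, we have $\tilde u^i_T=u^i_T$. Then (2.1)–(2.2) becomes system (3.13) of [ACLM11]:

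$$\begin{cases}Mv+f=H^\top r,\\ \tilde u=Hv+w+Es,\\ L^*\ni\tilde u\perp r\in L,\\ s^i=\|\tilde u^i_T\|\quad\text{for } i\in I.\end{cases} \tag{2.3}$$

### 2.2 The optimization mapping and the assumptions

Let $J(v):=\frac12v^\top Mv+f^\top v$. For each $s\in\mathbb R^I_+$ for which the constraint below is feasible, put

$$v(s):=\operatorname{argmin}\{J(v):Hv+w+Es\in L^*\}, \tag{2.4}$$

$$\tilde u(s):=Hv(s)+w+Es,\qquad F(s):=\big(\|\tilde u^i_T(s)\|\big)_{i\in I}.$$

The assumption of [ACLM11, Thm 4.6] is

$$\exists\,\bar v:\quad H\bar v+w\in L^*\quad\text{and}\quad(H\bar v+w)^i\in\operatorname{int}(K^i)^*\ \text{ for all }i\in I. \tag{2.5}$$

Under it, $F$ is defined on all of $\mathbb R^I_+$: we have $Es\in L^*$, so $\bar v$ is always feasible. We shall use only the condition of Klarbring and Pang, in the form given in [ACLM11, (4.6)]:

$$w^\top\rho\ge0\qquad\text{for all }\rho\in L\text{ such that }H^\top\rho=0. \tag{2.6}$$

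It follows from (2.5), since $w^\top\rho=(H\bar v+w)^\top\rho\ge0$ for such $\rho$.

## 3 Projection formulation

For $z\in\mathbb R^{nd}$, define $p=P(z)$ contact by contact, as in [AC91]:

$$p^i_N:=\max\{0,z^i_N\},\qquad p^i_T:=\min\Big\{1,\frac{\mu^ip^i_N}{\|z^i_T\|}\Big\}\,z^i_T,$$

with $p^i_T:=0$ if $z^i_T=0$. Thus $p_T^i$ is the projection of $z^i_T$ onto the tangential disc of radius $\mu^ip^i_N$ centered at $0$. The mapping $P$ takes its values in $L$. It is continuous, including where $z^i_T=0$, because $\|p^i_T\|\le\|z^i_T\|$.

Complete each $e^i$ to an orthonormal basis of $\mathbb R^d$. A subscript $j$ will denote a coordinate in the resulting orthonormal basis of $\mathbb R^{nd}$. The definition shows that

$$\text{for all } z \text{ and } j,\qquad P(z)_j=\theta z_j\quad\text{for some }\theta\in[0,1]. \tag{3.1}$$

**Lemma 3.1** (Projection form of Coulomb's law) *If $r=P(r-u)$, then (2.2) holds.*

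*Proof.* Fix a contact and drop its index. We have $r\in K$. The equation $r_N=\max\{0,r_N-u_N\}$ gives $u_N\ge0$ and $u_Nr_N=0$. In particular $u+\mu\|u_T\|e\in K^*$.

Since $r_T$ is the projection of $r_T-u_T$ onto the disc of radius $\mu r_N$, every $x$ in this disc satisfies $u_T^\top(x-r_T)\ge0$. So $u_T^\top r_T$ is the minimum of $u_T^\top x$ on the disc, namely $-\mu r_N\|u_T\|$. Hence

$$(u+\mu\|u_T\|e)^\top r=u_Nr_N+u_T^\top r_T+\mu r_N\|u_T\|=0.\qquad\square$$

Eliminating $v$ from (2.1) gives $u=U(r)$, where

$$U(r):=HM^{-1}(H^\top r-f)+w.$$

We therefore look for a fixed point of the continuous mapping

$$\Phi:\mathbb R^{nd}\to L,\qquad\Phi(r):=P\big(r-U(r)\big).$$

## 4 Existence of a solution

### 4.1 Brouwer's theorem and the sign argument

**Proposition 4.1** (Existence of the impulses) *Under (2.6), $\Phi$ has a fixed point.*

*Proof.* Suppose it has none. For each integer $k\ge1$, Brouwer's theorem gives a fixed point $r_k$ of

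$$r\mapsto\frac{k\,\Phi(r)}{\max\{k,\|\Phi(r)\|\}}$$

in the ball $\|r\|\le k$. Since $r_k\ne\Phi(r_k)$, we have

$$r_k=t_k\Phi(r_k)\in L,\qquad0<t_k<1,\qquad\|r_k\|=k.$$

Put $u_k:=U(r_k)$. By (3.1), each coordinate satisfies $r_{k,j}=\theta\,(r_{k,j}-u_{k,j})$ for some $\theta\in[0,t_k]$. Thus $\theta\,u_{k,j}=-(1-\theta)\,r_{k,j}$ with $0\le\theta<1$, and so

$$r_{k,j}\ne0\quad\Longrightarrow\quad r_{k,j}\,u_{k,j}<0. \tag{4.1}$$

Pass to a subsequence along which $r_k/k$ tends to a unit vector $\rho\in L$. For large $k$, every nonzero $\rho_j$ has the same sign as $r_{k,j}$, so that $\rho_ju_{k,j}<0$ by (4.1). Summing over $j$ gives

$$0>\rho^\top u_k=(H^\top\rho)^\top M^{-1}(H^\top r_k-f)+w^\top\rho. \tag{4.2}$$

Divide by $k$ and let $k\to\infty$. We get $(H^\top\rho)^\top M^{-1}(H^\top\rho)\le0$, hence $H^\top\rho=0$. Now (4.2) reads $w^\top\rho<0$, contradicting (2.6). $\square$

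### 4.2 Back to the optimization mapping

**Theorem 4.2** (Main result) *Let $M$ be symmetric positive definite. Assume (2.5), or merely (2.6). Then $F$ has a fixed point $s^*\in\mathbb R^I_+$, and there is $r^*$ such that $(v(s^*),r^*,\tilde u(s^*),s^*)$ solves (2.3).*

*Proof.* Let $r^*$ be a fixed point of $\Phi$. Set

$$v^*:=M^{-1}(H^\top r^*-f),\qquad u:=Hv^*+w,\qquad s^*:=(\|u^i_T\|)_{i\in I},\qquad\tilde u^*:=u+Es^*.$$

By Lemma 3.1, $(v^*,r^*,\tilde u^*,s^*)$ solves (2.3). In particular $v^*$ is feasible in (2.4) for $s=s^*$. For any feasible $v$, the convexity of $J$ and the relation $\tilde u^*\perp r^*$ give

$$J(v)-J(v^*)\ge(Mv^*+f)^\top(v-v^*)=r^{*\top}H(v-v^*)=r^{*\top}(Hv+w+Es^*)\ge0.$$

As $J$ is strictly convex, $v^*=v(s^*)$. Therefore $\tilde u^*=\tilde u(s^*)$ and $F(s^*)=s^*$. $\square$

The proof is now complete, and nothing below is needed for it.

## 5 Illustration and discussion

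### 5.1 Comments on the proof

The table lists the steps of the original proof and what takes their place.

| Step in [ACLM11] | Here |
|---|---|
| Multipliers, from a subdifferential sum rule with a partly polyhedral qualification (Lemma 3.5) | Not needed, since $r$ is the unknown |
| Monotonicity and nonemptiness of the feasible sets (Lemmas 4.1, 4.2) | Not needed |
| Boundedness of $v(\cdot)$ and $F$ (Lemma 4.3) | The sign argument (4.1)–(4.2) |
| Convexity and continuity of the optimal value (Proposition 4.4) | Not needed |
| Continuity of the minimizer (Proposition 4.5) | Continuity of the formula for $P$ |

In contrast with the route of [KP98], no quasi-variational inequality is introduced, so no existence theory for moving constraint sets is required. The proof also has no discussion of take-off, sticking and sliding, and no approximate solutions whose limit must be shown to obey Coulomb's law.

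The choice of $P$ matters. The conic form (2.2) suggests the orthogonal projection onto $L$, but that projection can turn a negative normal component into a positive one, and so violates (3.1). With $P$, the curvature of the cone plays no part in Proposition 4.1, and one can argue coordinate by coordinate as for an orthant.

### 5.2 The Painlevé-type example

The proof shows that an unsolvable problem always has a vector $\rho\in L$ with $H^\top\rho=0$ and $w^\top\rho<0$. This is a self-equilibrated impulse that jams the prescribed motion.

Consider the rod of [ACLM11, § 2.2], of unit length and at an angle $\varphi\in\,]0,\pi/2[$. Here $e=(0,1)$, $H=(\cos\varphi,\sin\varphi)^\top$ and $w=(u_0,0)$. Up to a positive factor, the only candidate is $\rho=(-\sin\varphi,\cos\varphi)$. It lies in $L$ exactly when $\tan\varphi\le\mu$, and $w^\top\rho<0$ exactly when $u_0>0$. This is the range of non-existence found in Example 2.1 of that paper.

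### 5.3 Semidefinite matrices

The brevity of the proof owes little to the invertibility of $M$. Keeping $v$ as an unknown gives a semicoercive criterion of the Klarbring–Pang type. In reading it, note that the applied load in (2.1) is $-f$.

**Proposition 5.1** (Semicoercive case) *Let $M$ be symmetric positive semidefinite. Assume that $f^\top\nu+w^\top\rho\ge0$ whenever $M\nu=H^\top\rho=0$ and $(u,r)=(H\nu,\rho)$ satisfies (2.2). Then (2.3) has a solution.*

*Proof.* For $x=(v,r)$, put

$$Ax:=(Mv-H^\top r,\ Hv),\qquad b:=(f,w),\qquad\hat P(x):=(v,P(r)).$$

Then $x^\top Ax=v^\top Mv\ge0$. The mapping $\hat P$ is continuous, positively homogeneous, and satisfies (3.1). By Lemma 3.1, a fixed point of $x\mapsto\hat P(x-Ax-b)$ solves (2.1)–(2.2).

Suppose there is none. As in Proposition 4.1, we obtain $x_k=(v_k,r_k)$ and $y_k:=Ax_k+b$ such that, along a subsequence,

$$x_k=t_k\hat P(x_k-y_k),\quad 0<t_k<1,\quad\|x_k\|=k,\quad x_k/k\to\xi=(\nu,\rho),\quad\xi^\top y_k<0.$$

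The identity preceding (4.1) gives $x_{k,j}y_{k,j}\le-(1/t_k-1)x_{k,j}^2$ for every $j$. Summing, we find

$$(1/t_k-1)k^2\le-x_k^\top y_k\le k\|b\|,$$

so $t_k\to1$. By homogeneity and continuity, $\xi=\hat P(\xi-A\xi)$. Thus $M\nu=H^\top\rho$, and $(H\nu,\rho)$ satisfies (2.2).

Dividing $\xi^\top y_k<0$ by $k$ gives $\nu^\top M\nu\le0$ in the limit. Hence $M\nu=H^\top\rho=0$, and

$$0>\xi^\top y_k=f^\top\nu+w^\top\rho-r_k^\top H\nu.$$

Finally, $u_k:=Hv_k+w$ satisfies $u_k/k\to H\nu$. For large $k$, every nonzero $(H\nu)_j$ therefore has the sign of $u_{k,j}$. Since $r_{k,j}u_{k,j}\le0$, we get $r_k^\top H\nu\le0$. So $f^\top\nu+w^\top\rho<0$, a contradiction. $\square$

## Conclusion

The existence theorem of [ACLM11] follows from Brouwer's theorem and one property of the Alart–Curnier mapping: it shrinks each coordinate without reversing its sign. For a symmetric positive definite $M$, this gives both a solution and a fixed point of $F$ under condition (2.6). Like the original proof, the argument says nothing about the convergence of fixed-point iterations.
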